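\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ass}[thm]{Assumption}
\DeclareMathOperator{\osc}{osc}
\begin{document}

\title{Event-triggered gradient-push as a sandpile: sharp error and message estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the event-triggered gradient-push algorithm of Kim and Choi, an agent withholds any update smaller than a threshold. We ask how much the whole network withholds in the long run. For a fixed directed graph with $m$ agents and a smooth strongly convex total cost, the withheld updates form a vector-valued sandpile, whose size is governed by the minimum weight $\kappa$ of a feedback arc set. Let the stepsize $\alpha$ and the threshold $\tau$ decay polynomially with $\alpha^2\ll\tau\ll\alpha$. If the initial average is not optimal and the schedules are started late enough, the gradient norm lies asymptotically between $\kappa\tau/\alpha$ and $m\tau/\alpha$. Both constants are attained on every doubly stochastic network. We also show that, outside degenerate cases, the number of messages has exact order $1/\alpha+\alpha/\tau$. The threshold $\tau=\alpha^2$ reaches accuracy $\epsilon$ with $O(1/\epsilon)$ messages, and no threshold sequence does better in the worst case.
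\end{abstract}

\begin{IEEEkeywords}
Gradient-push algorithm, event-triggering, sandpile, feedback arc set, communication complexity.
\end{IEEEkeywords}

\section{Introduction}

Distributed gradient methods minimize a sum of private costs by alternating local descent with averaging between neighbors \cite{NOz}. For directed networks, Nedi\'c and Olshevsky \cite{NO} introduced the gradient-push algorithm, in which a scalar weight corrects the imbalance of the graph. With a constant stepsize $\alpha$ and smooth strongly convex costs, it approaches an $O(\alpha)$-neighborhood of the minimizer \cite{CCK}.

Event-triggering reduces traffic by suppressing messages that differ little from the previous one. Convergence theorems are available for triggered versions of decentralized stochastic gradient descent \cite{SDGD,Zhai} and of gradient tracking \cite{CNMN,XCSS}. Upper bounds on the amount of communication have been proved for a server-based method \cite{LAG} and for distributed estimation \cite{HXWJ}. Kim and Choi \cite{KC} proposed a gradient-push algorithm with separate triggers for the states and the weights, and proved convergence for summable thresholds. Their experiments show that a larger threshold can delay convergence considerably, and that the weights are hardly ever sent. Their theorems contain neither a lower bound on the error nor a bound on the number of messages.

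The algorithm of \cite{KC} computes each new state from broadcast values alone. An update that is not sent is therefore discarded, and the iterates stand still while the network is silent. Moreover, the proposed updates add up to the stepsize times the negative total gradient. This leads to the question of the present work: \emph{how large is the sum of the updates that the network holds back?} The answer determines the error, and it also leads to the number of messages.

An agent who sends passes its entire proposed update to its out-neighbors and itself. This is the toppling rule of Zhang's sandpile \cite{Zhang,FMQR}, here with vector heights. We prove that sustained communication requires a total height of asymptotically at least $\kappa$ thresholds, where $\kappa$ is the minimum weight of a feedback arc set. When the threshold is the dominant source of error, a run that reaches this level stays between it and $m$ thresholds, up to vanishing terms. Both levels are attained, and no spectral gap enters either of them. To our knowledge, these are the first matching upper and lower bounds for the error and the message count of this algorithm.

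Several ideas come from earlier work. The residual recursion for a linear fixed-point problem underlies the Red Light Green Light method \cite{ABL}, of which the weight iteration is an instance. For integer chip-firing \cite{BLS}, Bj\"orner and Lov\'asz \cite{BL} ordered the vertices by their last firing to show that an endless game needs at least as many chips as a minimum feedback arc set has arcs. Kiss and T\'othm\'er\'esz \cite{KT} gave a proof of equality for Eulerian digraphs, using ideas of Perrot and Pham \cite{PP}. Hitting times were applied to chip-firing in \cite{LW}. We borrow these combinatorial arguments. The chip-firing theorems themselves do not apply, since our topplings have variable sizes, can cancel, do not commute, and are driven by changing gradients.

Section II states the results. Section III studies the weights and the sandpile, and Section IV derives the error and message estimates. Section V constructs the extremal examples.

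We write $X_i\in\mathbb R^d$ for the rows of $X\in\mathbb R^{m\times d}$, and put $\|X\|_1=\sum_i\|X_i\|$ and $\Sigma X=\sum_iX_i$, where $\|\cdot\|$ is the Euclidean norm. For $\phi\in\mathbb R^m$ and $w\in\mathbb R^d$, the array $\phi w$ has rows $\phi_iw$. The array $\nabla F(X)$ has rows $\nabla f_i(X_i)$. The symbol $\asymp$ means that the ratio of the two sides eventually lies between positive constants.

\section{Problem, algorithm, and main results}

\subsection{Problem statement}

A group of $m\ge2$ agents minimizes $f=\sum_{i=1}^mf_i$ over $\mathbb R^d$.

\begin{ass}\label{cost}
Each $f_i$ is of class $C^2$ and has a Lipschitz gradient. The sum $f$ is $\mu$-strongly convex, with minimizer $x^*$.
\end{ass}

\begin{ass}\label{graph}
The mixing matrix $A$ is fixed, column stochastic and irreducible, and it has a positive diagonal.
\end{ass}

\begin{ass}\label{sched}
We have $\alpha(t)=\alpha_0t^{-a}$, $\tau(t)=\tau_0t^{-b}$ and $\zeta(t)=\zeta_0t^{-b'}$, where $\alpha_0,\tau_0,\zeta_0>0$ and
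\[
0<a<1,\qquad a<b<a+1,\qquad b'\ge2.
\]
\end{ass}

The theory in \cite{KC} concerns time-varying graphs and convex costs with bounded gradients. Assumptions \ref{cost} and \ref{graph} instead cover the least squares experiments of that paper. We regard $A_{ij}>0$ as the weight of an arc $j\to i$. Let $A_*$ be the smallest such weight, and let $\pi>0$ be the probability vector with $A\pi=\pi$.

The algorithm starts at a time $t_0\ge0$ from $\hat x(t_0)=x^0$ and $\hat y(t_0)=\mathbf 1$. For $t>t_0$ it computes
\[
y(t)=A\hat y(t-1),\qquad z_i(t)=\frac{[A\hat x(t-1)]_i}{y_i(t)},\qquad x(t)=A\hat x(t-1)-\alpha(t)\nabla F(z(t)).
\]
If $\|x_i(t)-\hat x_i(t-1)\|\ge\tau(t)$, agent $i$ sends its state and sets $\hat x_i(t)=x_i(t)$. Otherwise $\hat x_i(t)=\hat x_i(t-1)$. The same rule with threshold $\zeta(t)$ defines $\hat y_i(t)$. For $t_0=0$ this is \cite[Algorithm 1]{KC}, and a larger $t_0$ merely shifts the schedules.

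Let $N_x(T)$ and $N_y(T)$ be the total numbers of states and weights sent up to time $T$, and let
\[
E(t)=\max_i\|z_i(t)-x^*\|,\qquad m_\zeta=\lim_{t\to\infty}\Sigma y(t).
\]
The limit exists and is positive by Lemma \ref{weights}.

Given a linear order of the agents, call an arc $j\to i$ \emph{forward} if $j$ precedes $i$, and \emph{backward} otherwise. In particular, loops are backward. The minimum weight of a feedback arc set is
\[
\kappa=\kappa(A)=\min_{\text{orders}}\ \sum_{j\to i\ \text{backward}}A_{ij}.
\]
All arcs leaving the last agent are backward, so $1\le\kappa\le m$.

\subsection{Main results}

Assumptions \ref{cost}--\ref{sched} are in force, except that Theorem \ref{barrier} allows other schedules. We begin with the regime $\tau\gg\alpha^2$.

\begin{thm}\label{main}
Let $b<2a$. Every run is of exactly one of the following types.
\begin{enumerate}
\item \emph{Critical:} for every agent $i$,
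\begin{equation}\label{law}
\kappa\le\liminf_{t\to\infty}\frac{\alpha(t)}{\tau(t)}\|\nabla f(z_i(t))\|\le\limsup_{t\to\infty}\frac{\alpha(t)}{\tau(t)}\|\nabla f(z_i(t))\|\le m.
\end{equation}
\item \emph{Subcritical:} $E(t)=O(\alpha(t))$, so the ratio in \eqref{law} tends to zero.
\end{enumerate}
For each $x^0$ with $\Sigma x^0/m\ne x^*$, the run is critical for all sufficiently large $t_0$.
\end{thm}

Subcritical runs exist. If $m=2$, $A_{ij}=1/2$, $f_{1,2}(x)=(x\mp1)^2$ and $x^0=0$, then $z(t)=0$ for all $t$ by symmetry. Our second result shows that neither constant in \eqref{law} can be improved on any doubly stochastic network.

\begin{thm}\label{sharp}
Let $b<2a$, let $A$ be doubly stochastic, and let $d=1$.
\begin{enumerate}
\item There are costs $f_i(x)=h_ix^2/2$ with $h_i>0$ such that, for every large $t_0$, the ratio in \eqref{law} tends to $\kappa$ for a nonempty open set of initial states.
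\item For $f_i(x)=x^2/2$, $x^0=\mathbf 1$ and large $t_0$, the ratio tends to $m$.
\end{enumerate}
\end{thm}

If $A$ is symmetric, then $\kappa=(m+\operatorname{tr}A)/2$. In this case \eqref{law} determines the gradient norm within a factor of two, however poorly the graph is connected. One-way links allow much smaller values. Arrange $m=w^2$ agents in a cycle of $w$ layers of size $w$, and let each agent send to itself and to the whole next layer with weights $1/(w+1)$. Ordering by layers gives $\kappa\le2m/(w+1)<2\sqrt m$.

In general the optimal lower constant is NP-hard to compute. Indeed, give weight $1/m$ to each of the $n$ arcs of a connected simple Eulerian digraph, and put the remaining weight on loops. Its minimum feedback arc set then has $m\kappa-m^2+n$ arcs, and computing this number is NP-hard \cite[Theorem 2]{PP}.

We next count messages. Let $F^*$ be the array with rows $\nabla f_i(x^*)$.

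\begin{thm}\label{count}
Every run satisfies $N_y(T)=O(\log T)$ and
\begin{equation}\label{orders}
E(T)=O\Big(\alpha(T)+\frac{\tau(T)}{\alpha(T)}\Big),\qquad N_x(T)=O\Big(\frac1{\alpha(T)}+\frac{\alpha(T)}{\tau(T)}\Big).
\end{equation}
Both estimates in \eqref{orders} hold with $\asymp$ if $b<2a$ and the run is critical, and also if $b\ge2a$ and $AF^*\ne0$. For $b<2a$ we have, in addition,
\begin{equation}\label{explicit}
\limsup_{T\to\infty}\ \alpha(T)\frac{N_x(T)}{m}\le\frac ba\cdot\frac{m_\zeta}{\mu}.
\end{equation}
\end{thm}

In the two cases where \eqref{orders} is sharp, it follows that
\[
N_x(T)\asymp E(T)^{-\max\{a/(b-a),\ (b-a)/a\}}.
\]
The exponent has absolute value one exactly when $\tau\asymp\alpha^2$. This choice requires no knowledge of the graph or of $\mu$. For the stepsize $t^{-1/2}$ of \cite{KC}, it gives error $O(T^{-1/2})$ with $O(\sqrt T)$ messages. The theorem agrees qualitatively with \cite[Table I]{KC}, where $a=0.52$. There the number of state messages increases along $b=1.1,\,1.3,\,1.5$, while a triggered weight is sent only 26 to 32 times per agent.

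The last result shows that leaving the class of power laws does not help.

\begin{thm}\label{barrier}
There is an instance with $m=4$, $d=2$ and strongly convex quadratic costs such that, for every non-increasing stepsize with values in $(0,1]$ and all nonnegative threshold sequences,
\[
E(T+1)\ge\frac{4}{3(N_x(T)+4)}\qquad\text{for all }T\ge t_0.
\]
\end{thm}

\section{Properties of the weights and of the withheld updates}

In this section the constants $C,c>0$ may depend on $A$, the costs, $x^0$ and the schedules, but not on $t_0$. The same applies to the phrase ``for large $t$''. Since only finitely many runs begin before a fixed time $T_*$, it suffices to start each recursion at $\max\{t_0+1,T_*\}$.

The matrix $A$ is primitive. Hence there are $\lambda\in(0,1)$ and a norm $|\cdot|$ on the arrays with $\Sigma X=0$ such that $|AX|\le\lambda|X|$. Put $\lambda_1=(1+\lambda)/2$ and
\[
\beta(t)=t^{-2}+\lambda^{t-t_0},\qquad t_1=t_0+1+\Big\lceil\frac{2\log(t_0+2)}{\log(1/\lambda_1)}\Big\rceil .
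\]
For $t\ge t_1$ we have $\lambda^{t-t_0}\le\lambda_1^{t-t_0}\le Ct^{-2}$. We shall use the elementary bound $\sum_{k=1}^t\lambda_1^{t-k}k^{-u}\le C_ut^{-u}$ without comment. A missing time argument always means $t$.

\subsection{The weights and the agent estimates}

Write $M(t)=\Sigma y(t)$, $r^y(t)=y(t)-\hat y(t-1)$ and $q^y(t)=\hat y(t)-\hat y(t-1)$.

\begin{lem}\label{weights}
We have $c\le y_i(t)\le C$, $\|r^y(t)\|_1\le C(\zeta(t)+\lambda^{t-t_0})$ and
\[
\|y(t+1)-y(t)\|_1+\|y(t)-M(t)\pi\|_1\le C\beta(t).
\]
In particular, $y(t)\to m_\zeta\pi$ with $m_\zeta>0$.
\end{lem}

\begin{proof}
The ratio $y_i(t)/\pi_i$ is a convex combination of the ratios $\hat y_j(t-1)/\pi_j$, with coefficients $A_{ij}\pi_j/\pi_i$. All these ratios therefore stay in $[1/\max\pi,1/\min\pi]$.

The vector $r^y(t)=(A-I)\hat y(t-1)$ has sum zero, and
\begin{equation}\label{ry}
r^y(t+1)=r^y+(A-I)q^y=Ar^y+(I-A)(r^y-q^y).
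\end{equation}
Since $\|r^y-q^y\|_1\le m\zeta$, we get $|r^y(t+1)|\le\lambda|r^y|+C\zeta$, which bounds $r^y$. The remaining estimates follow from $y(t+1)-y(t)=Aq^y$ and $(A-I)(y-M\pi)=Ar^y$, because $A-I$ is invertible on vectors of sum zero.
\end{proof}

Set $\bar z(t)=\Sigma\hat x(t-1)/M(t)$ and $g(t)=\sum_i\nabla f_i(z_i(t))$.

\begin{lem}\label{estimates}
We have $\|z(t)\|_1\le C$ and $\|z_i(t)-\bar z(t)\|\le C(\alpha(t)+\lambda^{t-t_0})$. In each run, $z_i(t)\to x^*$. Moreover, $z_i(t_1)\to\Sigma x^0/m$ as $t_0\to\infty$.
\end{lem}

\begin{proof}
Let $X(t)=\hat x(t-1)-\pi\Sigma\hat x(t-1)$, $D=|X|$ and $e=\|\bar z-x^*\|$. The identity $y_i(z_i-\bar z)=[AX]_i+(M\pi_i-y_i)\bar z$ gives
\begin{equation}\label{dis}
\|z_i-\bar z\|\le CD+C\beta(1+e).
\end{equation}
Since $\|\hat x(t)-x(t)\|_1\le m\tau\le C\alpha$, we have
\[
D(t+1)\le\lambda D+C\alpha(1+e+D),\qquad M(t+1)\bar z(t+1)=M\bar z-\alpha g+O(\tau).
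\]
Use \eqref{dis} to replace $g$ by $\nabla f(\bar z)$. A gradient step for $f$ of small length $\alpha/M(t+1)$ contracts the distance to $x^*$ by a factor $1-c\alpha$. Thus, for large $t$,
\begin{equation}\label{mean}
e(t+1)\le(1-c\alpha)e+C\alpha D+C\beta(1+e)+C\tau.
\end{equation}
For a small constant $\theta>0$ and large $t$, the quantity $V=e+\theta D$ consequently satisfies
\[
V(t+1)\le(1-c\alpha/2)V+C\alpha+C\beta(1+V).
\]
So $\max\{V,1,2C/c\}$ grows by a factor of at most $1+2C\beta$ per step. As $\sum_{t>t_0}\beta(t)\le C$, it is bounded.

It follows that $D\le C(\alpha+\lambda^{t-t_0})$, and \eqref{dis} gives the first two claims. In a fixed run, \eqref{mean} now reads $e(t+1)\le(1-c\alpha)e+o(\alpha)$, so $e\to0$.

Finally, $\Sigma\hat x$ changes by $O(\alpha)$ per step, and $M$ by at most $m\zeta$. Since $t_1-t_0=O(\log t_0)$, their total changes up to time $t_1$ vanish as $t_0\to\infty$. So does $z_i(t_1)-\bar z(t_1)$.
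\end{proof}

\subsection{The sandpile of withheld updates}

Define the proposed update, the update actually sent, and the total height by
\[
r(t)=x(t)-\hat x(t-1),\qquad q(t)=\hat x(t)-\hat x(t-1),\qquad s(t)=\Sigma r(t).
\]
Thus $q_i=r_i$ if $\|r_i\|\ge\tau$, and $q_i=0$ otherwise. We call $t$ \emph{active} if $q(t)\ne0$. The algorithm gives
\begin{equation}\label{res}
r(t)=(A-I)\hat x(t-1)-\alpha(t)\nabla F(z(t)),\qquad s(t)=-\alpha(t)g(t).
\end{equation}
Taking differences, we obtain the sandpile recursion
\begin{equation}\label{pile}
r(t+1)=r(t)+(A-I)q(t)+p(t),
\end{equation}
where $p(t)=\alpha(t)\nabla F(z(t))-\alpha(t+1)\nabla F(z(t+1))$. From $y_i(t+1)z_i(t+1)=y_iz_i+[Aq]_i$ and the two preceding lemmas,
\begin{equation}\label{dz}
z_i(t+1)-z_i(t)=\frac{[Aq(t)]_i}{y_i(t+1)}+O(\beta(t)).
\end{equation}
Consequently,
\begin{equation}\label{drive}
\|p(t)\|_1\le C\big(\alpha(t)\|q(t)\|_1+t^{-1-a}+\lambda^{t-t_0}\big).
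\end{equation}

\begin{lem}\label{size}
For $t\ge t_1$ we have $\|r(t)\|_1\le C(\tau(t)+\|s(t)\|)$.
\end{lem}

\begin{proof}
Put $\rho=|r-\pi s|$. Rewriting \eqref{pile} as in \eqref{ry} gives $\rho(t+1)\le\lambda\rho+C\tau+C\|p\|_1$. Also $\|s(t+1)\|\ge\|s\|-\|p\|_1$ and $\|q\|_1\le C(\rho+\|s\|)$. By \eqref{drive}, for large $t$,
\begin{align*}
\rho(t+1)-\|s(t+1)\|&\le(\lambda+C\alpha)\rho-(1-C\alpha)\|s\|+C\tau+C\lambda^{t-t_0}\\
&\le\lambda_1(\rho-\|s\|)+C\tau+C\lambda^{t-t_0}.
\end{align*}
Hence $\rho-\|s\|\le C(\tau+\lambda_1^{t-t_0})$, which is at most $C\tau$ for $t\ge t_1$.
\end{proof}

The next proposition is the main tool. It says that prolonged activity makes the heights point in a common direction, and that such activity requires a total height of nearly $\kappa$ thresholds.

\begin{prop}\label{sand}
For $R\ge1$ and $\eta\in(0,1)$ there is $K=K(A,R,\eta)$ with the following property. Let $\theta>0$, and let arbitrary arrays satisfy \eqref{pile} for $t'\le t<t''$. Suppose that every nonzero row $q_i(t)$ equals $r_i(t)$ and has norm at least $\theta$, that
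\[
\|r(t')\|_1\le R\theta,\qquad\sum_{t'\le t<t''}\|p(t)\|_1\le\eta\theta/4,
\]
and that $[t',t'')$ contains at least $K$ active times. Then there is a probability vector $\phi$ such that
\begin{equation}\label{align}
\|s(t'')\|\ge(1-\eta)\kappa\theta,\qquad\|r(t'')-\phi\,s(t'')\|_1\le\eta\theta.
\end{equation}
\end{prop}

\begin{proof}
We may take $\theta=1$. Let $S(t)$ be the diagonal indicator matrix of the senders, and put $P(t)=I+(A-I)S(t)$. This matrix is column stochastic, its diagonal entries are at least $A_*$, and it equals $I$ at inactive times. Since $r(t+1)=P(t)r(t)+p(t)$, we have $\|r(t)\|_1\le R+1$ throughout.

\emph{Step 1: every agent sends.} Fix $i$. For the Markov chain that moves from $j$ to $l$ with probability $A_{lj}$, let $k_j$ be the mean time to reach $i$ from $j$. Then $\sum_lk_lA_{lj}=k_j-1$ for $j\ne i$. Let $k_*$ bound these times for all $i$ and $j$, and put $W(t)=\sum_jk_j\|r_j(t)\|$. If $i$ does not send at time $t$, the triangle inequality gives
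\[
W(t+1)\le W(t)-\|q(t)\|_1+k_*\|p(t)\|_1.
\]
An interval in which $i$ does not send thus contains at most $k_*(R+2)$ active times. Fix an integer $K_0>k_*(R+2)$. Every agent sends during any $K_0$ successive active times.

\emph{Step 2: the heights align.} Consider the product of the matrices $P(t)$ over an interval with exactly $(m-1)K_0$ active times. Any two agents are joined by a path with at most $m-1$ arcs. By Step 1 we can traverse one arc in each group of $K_0$ active times, and stay put at all other times. Every entry of the product is therefore at least $\gamma=A_*^{(m-1)K_0}$. Subtracting $\gamma\mathbf 1\mathbf 1^T$ shows that the product contracts $\|\cdot\|_1$ by the factor $1-m\gamma$ on arrays of sum zero.

Choose $n\ge1$ with $2R(1-m\gamma)^n\le\eta/4$, and set $K=(n(m-1)+1)K_0$. Define probability vectors by $\phi(t')=\pi$ and $\phi(t+1)=P(t)\phi(t)$. The array $r(t')-\pi s(t')$ has sum zero and norm at most $2R$. Hence
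\begin{equation}\label{rankone}
\|r(t)-\phi(t)s(t')\|_1\le\eta/2
\end{equation}
for all $t\le t''$ after the $(K-K_0)$th active time. Since $\|s(t'')-s(t')\|\le\eta/4$, the second inequality of \eqref{align} follows.

\emph{Step 3: the last messages define a feedback arc set.} Let $u_j$ be the last time before $t''$ at which $j$ sends. By Step 1, \eqref{rankone} holds at $u_j$, so $\phi_j(u_j)\|s(t')\|\ge1-\eta/2$. Agent $i$ keeps everything sent to it at time $u_i$ or later, which gives
\[
\phi_i(t'')\ge\sum_{j:\,u_j\ge u_i}A_{ij}\phi_j(u_j).
\]
Order the agents by $u_j$, breaking ties arbitrarily. Every backward arc $j\to i$ has $u_j\ge u_i$. Summing over $i$, we find $\|s(t')\|\ge(1-\eta/2)\kappa$. As $\kappa\ge1$, this proves the first inequality of \eqref{align}.
\end{proof}

For a run of the algorithm, call a time $t$ \emph{$\eta$-aligned} if \eqref{align} holds with $t''=t$, $\theta=\tau(t)$ and some probability vector $\phi$. Put
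\[
\sigma(t)=\frac{\|s(t)\|}{\tau(t)}=\frac{\alpha(t)}{\tau(t)}\|g(t)\|.
\]

\begin{cor}\label{most}
For $B\ge1$ and $\eta\in(0,1)$ there are constants $K,T_\eta,C_\eta$, independent of $t_0$, with the following property. Let $J$ be a finite or infinite interval of times on which $\sigma\le B$, with $\min J\ge\max\{t_1,T_\eta\}$.
\begin{enumerate}
\item If $t-K,t\in J$ and $t-K,\dots,t-1$ are all active, then $t$ is $\eta$-aligned.
\item For $T\in J$, the sum of $\|q(t)\|_1$ over the times $t\ge T$ in $J$ that are not $\eta$-aligned is at most $C_\eta\alpha(T)$.
\end{enumerate}
\end{cor}

\begin{proof}
By Lemma \ref{size}, $\|r\|_1\le R\tau$ on $J$ for a constant $R\ge1$. Take $K=K(A,2R,\eta)$, and put $\ell(t)=\varepsilon t^{1+a-b}$ for a small $\varepsilon>0$.

Suppose that $t'<t''$ lie in $J$, that $t''-t'\le\ell(t')$, and that $[t',t'')$ contains exactly $K$ active times. For large $T_\eta$ we have $\tau(t')\le2\tau(t'')$. Also \eqref{drive} gives
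\[
\sum_{t'\le t<t''}\|p(t)\|_1\le C\big(KR\alpha(t')+\varepsilon\big)\tau(t')\le\eta\tau(t'')/4,
\]
provided $\varepsilon$ is small and $T_\eta$ is large. Proposition \ref{sand} with $\theta=\tau(t'')$ shows that $t''$ is $\eta$-aligned. The first claim follows because $\ell(t)\to\infty$.

For the second claim, divide $[T,2T)$ into $O(T^{b-a})$ intervals of length at most $\ell(T)$. Each contains at most $K$ active times of $J$ that are not $\eta$-aligned. Their total contribution is $O(T^{b-a}\tau(T))=O(\alpha(T))$. Now sum over $T,2T,4T,\dots$.
\end{proof}

We conclude the section by showing that a pile which has reached the level $\kappa$ cannot fall appreciably below it.

\begin{lem}\label{floor}
Let $b<2a$ and $\eta\in(0,1/2)$. There are $T_\eta$ and $C_\eta$, independent of $t_0$, such that the following hold for times at least $\max\{t_1,T_\eta\}$.
\begin{enumerate}
\item If $\sigma<(1-\eta)\kappa$ on $[t',t'']$, then $\|z(t'')-z(t')\|_1\le C_\eta\alpha(t')$.
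\item If $\sigma(t^*)\ge(1-\eta)\kappa$, then $\sigma(t)\ge(1-2\eta)\kappa$ for all $t\ge t^*$.
\end{enumerate}
\end{lem}

\begin{proof}
In the first case no time in $[t',t'']$ is $\eta$-aligned. Corollary \ref{most} with $B=m$ gives $\sum_{t=t'}^{t''}\|q(t)\|_1\le C_\eta\alpha(t')$. Summing \eqref{dz} proves the claim, since $1/t'\le C\alpha(t')$.

For the second claim we may suppose that $\sigma(t)<(1-\eta)\kappa$. Let $t'-1$ be the last time before $t$ at which $\sigma\ge(1-\eta)\kappa$. By \eqref{dz}, Lemma \ref{size} and the monotonicity of $\tau/\alpha$,
\[
\|g(t')\|\ge(1-C\alpha(t'))\|g(t'-1)\|-C\tau(t')\ge(1-\eta)\kappa\frac{\tau(t')}{\alpha(t')}-C\tau(t').
\]
The first claim applies on $[t',t]$. After enlarging $C_\eta$, it yields
\[
\|g(t)\|\ge\Big((1-\eta)\kappa-C_\eta\frac{\alpha(t')^2}{\tau(t')}\Big)\frac{\tau(t')}{\alpha(t')}.
\]
Since $\alpha^2/\tau\to0$, the right side is at least $(1-2\eta)\kappa\tau(t)/\alpha(t)$ when $T_\eta$ is large.
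\end{proof}

\section{Error and message estimates}

From now on, constants and $o(1)$ terms may depend on the run. Put $H_i=\nabla^2f_i(x^*)$ and $H=\sum_iH_i\succeq\mu I$. A single message changes $g$ through only some of the $H_i$, and need not decrease $\|g\|$. We remove this difficulty with a corrector, in the spirit of the Poisson equation method of stochastic approximation \cite{BMP}.

\begin{lem}\label{corrector}
There is a linear map $\mathcal C:\mathbb R^{m\times d}\to\mathbb R^d$ such that $G(t)=g(t)-\mathcal Cr(t)$ satisfies
\begin{equation}\label{dG}
G(t+1)-G(t)=m_\zeta^{-1}H\,\Sigma q(t)+o(1)\|q(t)\|_1+O(t^{-1-a}).
\end{equation}
Moreover, $\sigma$ is bounded, $r=O(\tau)$ and $G=g+O(\tau)$.
\end{lem}

\begin{proof}
Let $\mathcal BX=\sum_iH_i[AX]_i/(m_\zeta\pi_i)$. Since $z_i\to x^*$ and $y\to m_\zeta\pi$, formula \eqref{dz} gives
\[
g(t+1)-g(t)=\mathcal Bq+o(1)\|q\|_1+O(t^{-2}).
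\]
The map $X\mapsto\mathcal BX-m_\zeta^{-1}H\Sigma X$ vanishes on the arrays $\pi w$, which form the kernel of $A-I$. It can therefore be written as $X\mapsto\mathcal C(A-I)X$. Now \eqref{dG} follows from \eqref{pile} and \eqref{drive}.

By Lemma \ref{size}, both $\|q\|_1$ and $\|G-g\|$ are $O(\tau+\alpha\|g\|)$, and hence $O(\tau+\alpha\|G\|)$. The trigger rule gives $\|\Sigma q+\alpha g\|\le m\tau$. Substituting in \eqref{dG}, we obtain
\[
G(t+1)=(I-\alpha H/m_\zeta)G+o(\alpha)\|G\|+O(\tau).
\]
So $u=\alpha\|G\|/\tau$ satisfies $u(t+1)\le(1+C/t)\big((1-c\alpha)u+C\alpha\big)$ for large $t$. Since $1/t=o(\alpha)$, the sequence $u$ is bounded. The remaining claims follow from this and Lemma \ref{size}.
\end{proof}

Because $\sigma$ is bounded, Corollary \ref{most} applies on a half-line $J=[T_0,\infty)$.

\begin{lem}\label{descent}
For $0<\nu<\mu/m_\zeta$ there is $\eta\in(0,1/2)$ such that
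\[
\|G(t+1)\|\le\|G(t)\|-\nu\|q(t)\|_1
\]
at every sufficiently large time $t$ that is active and $\eta$-aligned.
\end{lem}

\begin{proof}
Let $n=s/\|s\|$. For each $i$ we have $\big\|r_i-\|r_i\|n\big\|\le2\|r_i-\phi_is\|$. Summing over the senders gives
\[
\big\|\Sigma q-\|q\|_1n\big\|\le2\eta\tau\le2\eta\|q\|_1.
\]
Since $\|s\|\ge\tau/2$ and $G=-s/\alpha+O(\tau)$, we also have $\|G\|\ge c\tau/\alpha$ and $G/\|G\|=-n+O(\alpha)$. The increment $\Delta=G(t+1)-G(t)$ is $O(\tau)$, and $t^{-1-a}=o(\tau)$. Thus \eqref{dG} gives
\[
\|G+\Delta\|-\|G\|\le\frac{\langle G,\Delta\rangle}{\|G\|}+\frac{\|\Delta\|^2}{2\|G\|}\le-\Big(\frac{\mu-2\eta\|H\|}{m_\zeta}-o(1)\Big)\|q\|_1.
\]
It remains to take $\eta$ small.
\end{proof}

\begin{lem}\label{ceiling}
We have $\|G(t)\|\le m\tau(t)/\alpha(t)+O(\tau(t))$. In particular, $\limsup\sigma\le m$.
\end{lem}

\begin{proof}
Fix $\nu$ and $\eta$ as in Lemma \ref{descent}, and take $K$ from Corollary \ref{most}. Put $w=\|G\|/\tau-m/\alpha$. Then
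\[
w(t+1)-w(t)=\frac{\|G(t+1)\|-\|G(t)\|}{\tau(t)}+O\Big(\frac1{t\alpha(t)}\Big),
\]
and the last term tends to zero. These increments are bounded by a constant $C_1>0$. They are negative at large times that are active and $\eta$-aligned.

Since $G=g+O(\tau)$, there is $C_2$ such that $w(t)\ge C_2$ implies $\|s(t)\|\ge m\tau(t)$, in which case $t$ is active. Suppose that $t$ is large and $w(t)\ge C_2+KC_1$. Then $t-K,\dots,t$ are all active, so $t$ is $\eta$-aligned and $w(t+1)\le w(t)$. Hence $w$ is bounded above.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Lemma \ref{estimates} gives $\nabla f(z_i)=g+O(\alpha)$, and therefore
\begin{equation}\label{ratio}
\frac{\alpha}{\tau}\|\nabla f(z_i)\|=\sigma+O(\alpha^2/\tau).
\end{equation}
The last term vanishes in the limit because $b<2a$.

Suppose that $\limsup\sigma\ge\kappa$. Part 2 of Lemma \ref{floor} then applies for every $\eta$, so $\liminf\sigma\ge\kappa$. Together with Lemma \ref{ceiling}, this shows that the run is critical.

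Otherwise $\sigma<(1-\eta)\kappa$ eventually, for some $\eta\in(0,1/2)$. Letting $t''\to\infty$ in part 1 of Lemma \ref{floor} gives $E(t')\le C_\eta\alpha(t')$ for all large $t'$. The run is then subcritical.

Finally, let $\Sigma x^0/m\ne x^*$. As $t_0\to\infty$, Lemma \ref{estimates} gives $g(t_1)\to\nabla f(\Sigma x^0/m)\ne0$, so $\sigma(t_1)\to\infty$. For large $t_0$ we may thus apply part 2 of Lemma \ref{floor} with $\eta=1/4$ and $t^*=t_1$. It gives $\sigma(t)\ge\kappa/2$ for all $t\ge t_1$, which excludes the subcritical case.\hfill$\square$

\subsection{Proof of Theorem \ref{count}}

\emph{Weight messages.} Apply Proposition \ref{sand} to \eqref{ry} on $[T,2T)$, with $p=0$, $\eta=1/2$ and $\theta=\zeta(2T)$. By Lemma \ref{weights}, one value of $R$ works for all large $T$. Since $\Sigma r^y=0$, the conclusion \eqref{align} is impossible. Weights are therefore sent at fewer than $K$ times in $[T,2T)$, and $N_y(T)=O(\log T)$.

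\emph{Upper bounds.} Formula \eqref{ratio} holds for every $b\in(a,a+1)$. With strong convexity and the boundedness of $\sigma$, it gives the bound on $E$.

Fix $\nu<\mu/m_\zeta$, and sum the increments of $\|G\|$ from a large time $t$ onward. At active aligned times we use Lemma \ref{descent}. At any other time $k$, the increment is at most $C\|q(k)\|_1+Ck^{-1-a}$ by \eqref{dG}. By Corollary \ref{most}, these latter bounds sum to $O(\alpha(t))$. Using Lemma \ref{ceiling}, we arrive at
\[
Q(t):=\sum_{k\ge t}\|q(k)\|_1\le\frac{\|G(t)\|}\nu+O(\alpha(t))\le\frac{m\tau(t)}{\nu\alpha(t)}+O(\alpha(t)).
\]
At most $\|q(t)\|_1/\tau(t)$ states are sent at time $t$. Summation by parts from a large fixed time $T_0$ gives
\begin{align*}
N_x(T)&\le O(1)+\sum_{T_0<t\le T}Q(t)\Big(\frac1{\tau(t)}-\frac1{\tau(t-1)}\Big)
=O(1)+\sum_{T_0<t\le T}\frac{(b+o(1))Q(t)}{t\tau(t)}\\
&\le(1+o(1))\frac{bm}{a\nu\,\alpha(T)}+O\Big(\frac{\alpha(T)}{\tau(T)}\Big).
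\end{align*}
This proves \eqref{orders}. If $b<2a$, the last term is $o(1/\alpha(T))$, and letting $\nu\uparrow\mu/m_\zeta$ proves \eqref{explicit}.

\emph{Lower bounds for $b<2a$.} In a critical run, \eqref{law} and the Lipschitz continuity of $\nabla f$ give $E\ge c\tau/\alpha$. Choose $k$ with $k^{b-a}\ge3m$. By \eqref{law} and \eqref{ratio}, for large $T$,
\[
\|g(\lceil T/k\rceil)\|-\|g(T)\|\ge m\tau(T)/\alpha(T).
\]
Since $1/T=o(\tau(T)/\alpha(T))$, formula \eqref{dz} forces $\sum_{T/k\le t<T}\|q(t)\|_1\ge c\tau(T)/\alpha(T)$. Each update sent in this interval has norm $O(\tau(T))$. Hence $N_x(T)\ge c/\alpha(T)$.

\emph{Lower bounds for $b\ge2a$.} By \eqref{res} and $r=O(\tau)=o(\alpha)$,
\begin{equation}\label{het}
(A-I)\hat x(t-1)=\alpha(t)(F^*+o(1)).
\end{equation}
Since $F^*\ne0$, comparing the times $\lceil T/2\rceil$ and $T$ gives $\sum_{T/2\le t<T}\|q(t)\|_1\ge c\alpha(T)$. As before, this implies $N_x(T)\ge c\alpha(T)/\tau(T)$.

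The array with rows $y_i(z_i-x^*)$ equals $A\hat x(t-1)-y(t)x^*$. By \eqref{het} and Lemma \ref{weights}, its image under $A-I$ is $\alpha(AF^*+o(1))$. Therefore $E\ge c\alpha$.\hfill$\square$

\section{Extremal examples}

In this section $A$ is doubly stochastic. Hence $y(t)=\mathbf 1$ and $z(t)=A\hat x(t-1)$.

\subsection{Proof of Theorem \ref{sharp}}

For the first part we construct runs consisting of short waves separated by long silences. In each wave every agent sends once, in an order compatible with a minimum feedback arc set. The following lemma is a weighted form of the cut argument of \cite[Theorem 1]{PP}.

\begin{lem}\label{order}
There is an order attaining $\kappa$ in which every agent is reachable from the first one along forward arcs. In this order, every backward arc $j\to i$ with $j\ne i$ is accompanied by a forward path from $i$ to $j$.
\end{lem}

\begin{proof}
Among the minimizing orders, choose one for which the set $W$ reachable from the first agent along forward arcs is largest. Suppose that $W^c\ne\emptyset$. All arcs from $W$ to $W^c$ are backward. Move $W$ in front of $W^c$, keeping the order within each set. The backward arcs between the two sets are now those from $W^c$ to $W$. By double stochasticity, they have the same total weight as the arcs from $W$ to $W^c$. The new order is thus minimizing. By irreducibility it has a larger reachable set, a contradiction.

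If the second claim failed for $j\to i$, this arc and the forward arcs would form an acyclic graph. A topological order of that graph would have backward weight less than $\kappa$.
\end{proof}

\emph{Step 1: choice of the costs.} Number the agents in this order. Write $A=L+U$, where $L$ contains the forward arcs and $U$ the backward arcs. Let $\ell_i\le m-1$ be the length of the longest forward path from $1$ to $i$. A forward arc $j\to i$ has $\ell_j<\ell_i$, and for $i\ne1$ some such arc has $\ell_j=\ell_i-1$. A backward arc $j\to i$ other than a loop has $\ell_j>\ell_i$.

The vector $v=U\mathbf 1=(I-L)\mathbf 1$ satisfies
\[
\Sigma v=\kappa,\qquad v_1=1,\qquad A_*\le v_i\le1-A_*\quad(i\ne1).
\]
The matrix $\Gamma=(I-L)^{-1}U$ is row stochastic. Its first column is positive by Lemma \ref{order} and $U_{11}>0$. Writing $\osc\xi=\max_i\xi_i-\min_i\xi_i$, we therefore have $\osc(\Gamma\xi)\le(1-\gamma)\osc\xi$ with $\gamma=\min_i\Gamma_{i1}>0$.

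For a small $\varepsilon>0$, define
\[
\xi^*=(0,\varepsilon,\dots,\varepsilon)^T,\qquad h=v-\frac{b-a}b(I-A)\xi^*,\qquad\Lambda=\operatorname{diag}(h).
\]
Then $h>0$ and $\Sigma h=\kappa$. We take $f_i(x)=h_ix^2/2$.

\emph{Step 2: a stable return map.} Let
\[
\mathcal K=\{\xi\in\mathbb R^m:\ 0\le\xi_1\le\varepsilon,\ \osc(\xi-\xi^*)\le\varepsilon/2\}.
\]
Every $\xi\in\mathcal K$ is $O(\varepsilon)$ and has $\xi_i\ge\varepsilon/2$ for $i\ne1$. Define
\[
\Omega(\xi)=\frac{h_1-[U\xi]_1}{b-ah_1},\qquad\Psi(\xi)=(I-L)^{-1}\big(U\xi-h+\Omega(\xi)(bv-ah)\big).
\]
The first row of $L$ vanishes, so $\Psi(\xi)_1=0$. The definition of $h$ is equivalent to
\[
(I-L)\xi^*=U\xi^*-h+\frac{bv-ah}{b-a}.
\]
The first coordinate of this identity shows that $\Omega(\xi^*)=1/(b-a)$, and hence $\Psi(\xi^*)=\xi^*$.

On $\mathcal K$ we have $\Omega(\xi)-\Omega(\xi^*)=O(\varepsilon)$. Also $(I-L)^{-1}(bv-ah)=(b-a)\mathbf 1+O(\varepsilon)$. It follows that
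\begin{equation}\label{return}
\osc(\Psi(\xi)-\xi^*)\le(1-\gamma)\frac\varepsilon2+O(\varepsilon^2)\le\Big(1-\frac\gamma2\Big)\frac\varepsilon2\qquad(\xi\in\mathcal K)
\end{equation}
for small $\varepsilon$. Fix such an $\varepsilon$, small enough that also $b-ah_1>0$ and $h_1-[U\xi]_1\ge1/2$ on $\mathcal K$.

Call $T$ a \emph{launch time} if
\begin{equation}\label{launch}
\frac{r(T)}{\tau(T)}=v+\alpha(T)\big((I-L)\xi+\Lambda(\mathbf 1-v)\big)\qquad\text{for some }\xi\in\mathcal K.
\end{equation}
We show that every large launch time is followed by another. In Steps 3 and 4 we write $\alpha=\alpha(T)$ and $\tau=\tau(T)$. All error terms there are uniform in $\xi\in\mathcal K$ and in the run as $T\to\infty$.

\emph{Step 3: the wave.} By \eqref{res},
\begin{equation}\label{invert}
r(T)=-\big(I-(I-\alpha\Lambda)A\big)\hat x(T-1).
\end{equation}
The matrix $(I-\alpha\Lambda)A$ has maximum absolute row sum $1-\alpha\min_ih_i$. So the linear map in \eqref{invert} is invertible, and $\hat x(T-1)=O(\tau/\alpha)$. Then $(A-I)\hat x(T-1)=O(\tau)$, so the coordinates of $z(T)$ differ by $O(\tau)$. Since $\alpha\sum_ih_iz_i(T)=-s(T)=-(\kappa+O(\alpha))\tau$, we obtain
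\begin{equation}\label{where}
z=-\frac\tau\alpha\mathbf 1+O(\tau)
\end{equation}
at time $T$. This remains true after $m$ updates of size $O(\tau)$.

The recursion \eqref{pile} now reads
\[
r(t+1)=r(t)-q(t)+(I-\alpha(t+1)\Lambda)Aq(t)+(\alpha(t)-\alpha(t+1))\Lambda z(t).
\]
Under \eqref{where}, its last term is $O(\tau/T)=o(\alpha\tau)$. On $[T,T+m]$ the stepsize and the threshold change by factors $1+o(\alpha)$.

We claim that during $[T,T+m)$ agent $i$ sends exactly once, at time $T+\ell_i$, with update $\tau(1+\alpha\xi_i+o(\alpha))$. Assume that this describes all messages before $T+k$, and consider $r_i=r_i(T+k)$.
\begin{itemize}
\item If $k<\ell_i$, agent $i$ has received only along forward arcs, and at least one of them is still missing. Thus $0<r_i\le\tau(1-A_*+o(1))$, and $i$ does not send.
\item If $k=\ell_i$, it has received along all forward arcs and no others. By \eqref{launch} and $L\mathbf 1=\mathbf 1-v$,
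\[
r_i=r_i(T)+(1-\alpha h_i)\tau[L(\mathbf 1+\alpha\xi)]_i+o(\alpha\tau)=\tau(1+\alpha\xi_i+o(\alpha)).
\]
For $i\ne1$ this exceeds the threshold because $\xi_i\ge\varepsilon/2$. For $i=1$ we have exactly $r_1(T)=\tau(1+\alpha\xi_1)\ge\tau$.
\item If $k>\ell_i$, it holds only what has arrived along backward arcs, including its loop. Thus
\[
0<r_i\le\tau\big(v_i+\alpha([U\xi]_i-h_iv_i)+o(\alpha)\big).
\]
This is below the threshold, since $v_i\le1-A_*$ for $i\ne1$ and $[U\xi]_1-h_1\le-1/2$.
\end{itemize}
The claim follows by induction on $k$. At the end of the wave,
\[
r(T+m)=\tau\big(v+\alpha(U\xi-\Lambda v)+o(\alpha)\big).
\]

\emph{Step 4: the silence.} Until the next message, $z$ is constant and $r(t)=r(T+m)+(\alpha(T+m)-\alpha(t))\Lambda z$. Write $t=T(1+\alpha\omega)$ with $\omega\le\Omega(\xi)+1$. Then
\[
\alpha(T+m)-\alpha(t)=\alpha^2(a\omega+o(1)),\qquad\tau(t)=\tau(1-b\alpha\omega+o(\alpha)).
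\]
Combining these with \eqref{where} gives
\[
\frac{r(t)}{\tau(t)}=v+\alpha\big(U\xi-\Lambda v+\omega(bv-ah)+o(1)\big).
\]
The coordinates $i\ne1$ stay in $(0,1)$. The first coordinate equals $1+\alpha\big((b-ah_1)(\omega-\Omega(\xi))+o(1)\big)$, and $\omega$ advances by $1/(T\alpha)=o(1)$ per step. The next message is therefore sent by agent 1, at a time $T^+$ with $\omega=\Omega(\xi)+o(1)$.

Define $\xi^+$ by the equation in \eqref{launch} at time $T^+$. The last display shows that $\xi^+=\Psi(\xi)+o(1)$. Also $\xi_1^+\ge0$, because agent 1 sends. By \eqref{return}, $\xi^+\in\mathcal K$ for large $T$. Hence $T^+$ is a launch time.

\emph{Step 5: conclusion.} The set $\mathcal K$ has nonempty interior. By \eqref{invert}, for every large $t_0$ there is a nonempty open set of initial states for which $t_0+1$ is a launch time. Such a run repeats Steps 3 and 4 forever. We have $s(T)=(\kappa+O(\alpha))\tau$, and both $s$ and the threshold change by $O(\alpha\tau)$ between $T$ and $T^+$. Thus $\sigma(t)\to\kappa$, and \eqref{ratio} proves the first part.

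For the second part, take $t_0$ so large that $\alpha(t)<1$ for $t>t_0$. All agents share one estimate $z(t)>0$. They send exactly when $z(t)\ge\tau(t)/\alpha(t)$, and then $z(t+1)=(1-\alpha(t))z(t)$. Since $z(t)\to0$, they send infinitely often. If $t'$ is the last such time before $t$, then $z(t)\ge(1-\alpha(t'))\tau(t)/\alpha(t)$. Hence $\liminf\sigma\ge m$, and Lemma \ref{ceiling} gives $\sigma\to m$.\hfill$\square$

\subsection{Proof of Theorem \ref{barrier}}

Take the undirected cycle on four agents, with loops and all weights $1/3$. The vector $\chi=(1,1,-1,-1)^T$ satisfies $A\chi=\chi/3$. Let
\[
f_i(u,w)=\tfrac12(u^2+w^2)-\chi_i\big(\tfrac12uw+w\big),\qquad x_i^0=(1,\chi_i).
\]
Each Hessian has eigenvalues $1/2$ and $3/2$, and $x^*=0$.

The form $\hat x_i=(u,\chi_iw)$ is preserved. Indeed, all proposed updates then have this form and equal norms, so the agents send simultaneously. Let $(u_k,w_k)$ be the values after the $k$th round of messages, and let $\alpha_k$ be the stepsize in that round. Then $u_0=w_0=1$ and
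\[
u_k=(1-\alpha_k)u_{k-1}+\frac{\alpha_kw_{k-1}}6,\qquad w_k=\frac{(1-\alpha_k)w_{k-1}}3+\alpha_k\Big(1+\frac{u_{k-1}}2\Big).
\]
Both sequences are nonnegative. We have $w_0\ge\alpha_1$, and $w_{k-1}\ge\alpha_{k-1}\ge\alpha_k$ for $k\ge2$. If $u_{k-1}\ge1/(3k)$, then minimizing over $\alpha_k$ gives
\[
u_k\ge\frac{1-\alpha_k}{3k}+\frac{\alpha_k^2}6\ge\frac1{3k}-\frac1{6k^2}\ge\frac1{3(k+1)}.
\]
By induction this bound holds for all $k$. The first coordinate of $z_i(T+1)$ is $u_k$ with $k=N_x(T)/4$, which proves the theorem.\hfill$\square$

\section{Conclusion}

On a fixed directed graph, the updates withheld by the event-triggered gradient-push algorithm form a sandpile. In a critical run, the total height stays asymptotically between $\kappa(A)$ and $m$ thresholds. This description gives sharp constants for the error and the exact order of the number of messages, and it identifies $\tau\asymp\alpha^2$ as the optimal threshold. The lower bound $\kappa(A)$ holds for every column stochastic matrix satisfying Assumption \ref{graph}, but we have proved that it is attained only in the doubly stochastic case. The best constant for unbalanced networks remains open, as does the value selected by a typical run with heterogeneous costs.

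\end{document}
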